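\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Prob}{\mathsf{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbf{1}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\lyapd}{L_{2+\delta,n}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{A new lower bound and some exact values of the constants\\
in non-uniform estimates in the CLT}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the constants in the Bikelis--Petrov and Nagaev--Bikelis inequalities for sums of
independent random variables. The lower bound for the Bikelis--Petrov constant is raised from
$1.6153$ to $3.41$. For every $|x|\ge100$ and every $\delta\in[0,1]$ we find the exact supremum
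of the ratio of the normal approximation error at $x$ to the Lyapunov fraction of order
$2+\delta$, with no restriction on the number of summands or on the size of that fraction. This
proves a conjecture of Bentkus in the zone $|x|\ge100$. For all sufficiently small $\delta$ we
find the exact constants, over the whole real line, in the Nagaev--Bikelis inequality and in all
of its structural improvements: they coincide with Shevtsova's lower bounds.
\end{abstract}

\section{Introduction}

Consider independent random variables (r.v.'s) $X_1,\ldots,X_n$ with $\E X_k=0$ and
$\sigma_k^2:=\E X_k^2<\infty$. Write $\Phi$ and $\varphi$ for the standard normal distribution
function and density, and put
$$
S_n:=\sum_{k=1}^nX_k,\qquad B_n^2:=\sum_{k=1}^n\sigma_k^2>0,\qquad
\Delta_n(x):=|\Prob(S_n<xB_n)-\Phi(x)|,\quad x\in\R,
$$
$$
\lyapd:=\frac1{B_n^{2+\delta}}\sum_{k=1}^n\E|X_k|^{2+\delta},\qquad
T_{2+\delta,n}:=\frac1{B_n^{2+\delta}}\sum_{k=1}^n\sigma_k^{2+\delta},\qquad \delta\in[0,1].
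$$
The Lyapunov fraction $\lyapd$ is assumed to be finite wherever it occurs.

The Nagaev--Bikelis inequality \cite{Nagaev,Bikelis} is the case $s=0$ of the estimate
\begin{equation}\label{NB}
(1+|x|^{2+\delta})\Delta_n(x)\le K_s(\delta)\big(\lyapd+sT_{2+\delta,n}\big),\qquad x\in\R.
\end{equation}
The cases $s>0$ are its structural improvements, introduced by Gavrilenko, Nefedova and
Shevtsova (see \cite{Sh2017}). Bikelis \cite{Bikelis} also proved an estimate that needs second
moments only:
\begin{equation}\label{Bik}
\Delta_n(x)\le\frac{A}{(1+|x|)^3B_n^3}\sum_{k=1}^n\E X_k^2\min\{|X_k|,(1+|x|)B_n\},
\qquad x\in\R.
\end{equation}
Petrov \cite{Petrov} put it in the form
\begin{equation}\label{Pet}
\Delta_n(x)\le\frac{A\sum_{k=1}^n\E X_k^2g(X_k)}{(1+|x|)^2B_n^2\,g((1+|x|)B_n)},
\qquad x\in\R,\ g\in\mathcal G,
\end{equation}
where $\mathcal G$ consists of the even functions $g\ge0$ for which $g(u)$ and $u/g(u)$ are
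positive and non-decreasing on $(0,\infty)$. From now on $K_s(\delta)$ and $A$ denote the least
admissible constants. The least constants in \eqref{Bik} and \eqref{Pet} are the same,
see~\cite{Sh2020}.

The published upper bounds are large. Korolev and Popov \cite{KP} obtained $A\le47.65$, and the
constant $29.62$ in the zone $|x|\ge10$. The bounds for $K_0(\delta)$ in \cite{Sh2017} run from
$11.67$ at $\delta=0.1$ to $21.82$ at $\delta=1$. Somewhat smaller values are available for
identically distributed (i.i.d.) summands.

In the opposite direction, Chistyakov \cite{Chist} showed that the supremum of
$|x|^3\Delta_n(x)/L_{3,n}$ tends to $1$ if first $L_{3,n}\to0$ and then $|x|\to\infty$, so that
$K_0(1)\ge1$. According to \cite[Section 3.1]{Pin2013}, Bentkus proved the inequality
\begin{equation}\label{Bent}
|x|^3\Delta_n(x)\le L_{3,n}
\end{equation}
for $n=1$ and conjectured it for all $n$. Pinelis \cite{Pin2013} used one summand with two values
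to show that $K_0(1)>1.0135$. With the same family of laws, Shevtsova \cite{Sh2020} proved that
\begin{equation}\label{Shev}
A>1.6153,\qquad
K_s(\delta)\ge\varkappa_s(\delta):=
\sup_{x>0}\frac{(1+x^{2+\delta})H(x)}{x^{2+\delta}+x^{-\delta}+s(1+x^2)},
\end{equation}
where
$$
H(x):=1-(1+x^2)\Phi(-|x|).
$$
(In \cite{Sh2020} the supremum is written in the variable $p=1/(1+x^2)$.) Letting $x\to\infty$
shows that $\varkappa_s(\delta)\ge1$ for $\delta>0$. We know of no improvement of \eqref{Shev},
and of no $\delta>0$ for which $K_s(\delta)$ has been determined.

Below, the first bound in \eqref{Shev} is more than doubled. The second is shown to be an equality
for all $s\ge0$ when $\delta$ is sufficiently small. The main step towards this equality is an
exact estimate of $\Delta_n(x)$ for $|x|\ge100$, which holds for all $\delta\in[0,1]$.

\section{Main results}

The bound for $A$ in \eqref{Shev} comes from \eqref{Pet} with $g\equiv1$. For this $g$ a single
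two-valued summand is extremal, by Cantelli's inequality (see \eqref{Cant}). We use $g(u)=|u|$ and
two summands instead.

\begin{theorem}\label{ThA}
The constant in \eqref{Bik} and \eqref{Pet} satisfies
$$
A\ge\sup_{0<p<1,\ q=1-p}\Big(1+\sqrt{2q/p}\,\Big)^3
\Big(p^2-\Phi\big(-\sqrt{2q/p}\,\big)\Big)\frac{\sqrt{2pq}}{p^2+q^2}>3.41,
$$
even if only i.i.d. summands are allowed.
\end{theorem}

Far from the origin one summand is extremal. Let
$$
v:=1-B_n^{-2}\max_{1\le k\le n}\sigma_k^2
$$
be the share of the variance that is not carried by the largest summand.

\begin{theorem}\label{ThTail}
For all $n$, all $\delta\in[0,1]$ and all $|x|\ge100$,
\begin{equation}\label{Tail}
\Delta_n(x)\le\frac{H(x)}{x^2+|x|^{-2\delta}+0.4\,v}\cdot
\frac1{B_n^2}\sum_{k=1}^n\E X_k^2\min\Big\{1,\frac{|X_k|}{|x|B_n}\Big\}^{\delta}.
\end{equation}
For $x\ge100$, equality holds when $n=1$ and
\begin{equation}\label{TwoPoint}
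\Prob(X_1=x)=\frac1{1+x^2}=1-\Prob(X_1=-1/x).
\end{equation}
\end{theorem}

\begin{corollary}\label{CorTail}
Let $|x|\ge100$. Then, for every $\delta\in[0,1]$,
$$
\sup_{n,X_1,\ldots,X_n}\frac{\Delta_n(x)}{\lyapd}
=\frac{H(x)}{|x|^{2+\delta}+|x|^{-\delta}}<\frac1{|x|^{2+\delta}},
$$
and in particular \eqref{Bent} holds. The least constant with which \eqref{Bik} holds at the
point $x$ equals $(1+|x|)^3H(x)/(|x|^3+|x|^{-1})$, which is less than $1.031$.
\end{corollary}

Unlike Chistyakov's theorem, this statement involves no passage to the limit. We now return to the
constants $K_s(\delta)$.

\begin{theorem}\label{ThK}
There is an absolute constant $\delta_0>0$ such that
\begin{equation}\label{Kexact}
K_s(\delta)=\varkappa_s(\delta)\qquad\text{for all }\delta\in[0,\delta_0],\ s\ge0,
\end{equation}
both in the general and in the i.i.d. case. Moreover, for every $s\ge0$:

{\rm(i)} if $0<\delta\le1$, then \eqref{NB} holds for $|x|\ge100$ with the constant
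$\varkappa_s(\delta)$;

{\rm(ii)} if $0<\delta\le0.01$, then $1\le K_s(\delta)\le(10^{15}\delta^{-6})^\delta$.
\end{theorem}

For example, (ii) gives $K_0(10^{-2})<1.87$, $K_0(10^{-3})<1.08$ and $K_0(10^{-4})<1.01$.

\begin{corollary}\label{CorK}
For each $\delta\in(0,\delta_0]$ there is $s_*(\delta)\in(0,\delta/5]$ such that $K_s(\delta)>1$
for $0\le s<s_*(\delta)$ and $K_s(\delta)=1$ for $s\ge s_*(\delta)$. Furthermore,
$$
K_0(\delta)=1+(1+o(1))\,\frac{\delta\ln\ln(1/\delta)}{4\ln(1/\delta)},\qquad\delta\to0+.
$$
\end{corollary}

The proof gives an explicit but extremely small $\delta_0$. We do not know whether \eqref{Kexact}
holds for all $\delta\le1$; by (i), a counterexample would need $|x|<100$. The exact value of $A$
also remains open.

\section{Proofs}

Except in the proof of Theorem~\ref{ThA}, we take $B_n=1$ and write $S=S_n$, $r=2+\delta$,
$L=\lyapd$, $T=T_{2+\delta,n}$ and $p=1/(1+x^2)$. It is enough to prove the upper bounds for
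$x\ge0$, where $\Delta_n(x)=|\Prob(S\ge x)-\Phi(-x)|$. Indeed,
$\Delta_n(-x)=\lim_{y\downarrow x}|\Prob(-S\ge y)-\Phi(-y)|$, and our majorants are continuous in
$x$ and do not change when all the $X_k$ change sign.

We use the Berry--Esseen inequality in the crude form $\sup_x\Delta_n(x)\le L_{3,n}$ (it holds
with the factor $0.56$, see \cite{Sh2010}). We also use $|\varphi'|\le\varphi(1)<1/4$ and, for
$x\ge0$,
\begin{equation}\label{Norm}
(1+x^2)\varphi(x)\le0.49,\qquad x(1+x^2)\varphi(x)\le0.64,\qquad(1+x^2)\Phi(-x)\le1/2.
\end{equation}
The first two functions are largest at $x=1$ and at $x^2=1+\sqrt2$. The third bound follows from
$\Phi(-x)\le\varphi(x)$ for $x\ge1$, and from the convexity bound $\Phi(-x)\le1/2-0.34x$ for
$0\le x\le1$.

If $\E W=0$, $\E W^2=1$ and $x\ge0$, then $\Prob(W\ge x)\le p$ by Cantelli's inequality. Since
$\Phi(-x)\le p/2$,
\begin{equation}\label{Cant}
|\Prob(W\ge x)-\Phi(-x)|\le p-\Phi(-x)=pH(x)\le0.58.
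\end{equation}
The last step is clear for $x\ge1$. For $x\le1$, use $p\le1-x^2/2$ and $\Phi(-x)\ge1/2-0.4x$.

\subsection{Proof of Theorem~\ref{ThA}}

Let $n=2$, $\Prob(X_k=q)=p=1-\Prob(X_k=-p)$ for $k=1,2$, and $x=\sqrt{2q/p}$. Then
$$
B_2^2=2pq,\qquad \Prob(S_2\ge xB_2)=\Prob(S_2=2q)=p^2,\qquad L_{3,2}=\frac{p^2+q^2}{\sqrt{2pq}}.
$$
By \eqref{Bik}, $A\ge(1+x)^3\Delta_2(x)/L_{3,2}$, which gives the first inequality. For $p=0.49$
we have $x=1.442786\ldots$, $(1+x)^3>14.576$, $\Phi(-x)<0.07455$ and $1/L_{3,2}>1.4133$. Hence
$$
A>14.576\cdot0.16555\cdot1.4133>3.41.
$$

\subsection{Proof of Theorem~\ref{ThTail} and Corollary~\ref{CorTail}}

Fix $x\ge100$ and $\delta\in[0,1]$, and discard the summands with $\sigma_k=0$. Put
$$
t=\frac x6,\quad\omega=x^{-2\delta},\quad\alpha=x^2+\omega,\quad
c(u)=u^2\min\{1,|u|/x\}^\delta,\quad M=\sum_k\E c(X_k)\le1.
$$
Note that $(1+\delta)\omega\le(e/x^2)^\delta\le1$. Split the line into $I_0=[-1,1]$,
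$I_1=(t,1.05x]$ and $J=\R\setminus(I_0\cup I_1)$, and let $j=\sum_k\E X_k^2\I(X_k\in J)\le1$. We
start from
\begin{equation}\label{Split}
\Prob(S\ge x)\le P_0+P_1,\qquad P_0:=\Prob\big(S\ge x,\ \max_kX_k\le t\big),\quad
P_1:=\sum_k\Prob(S\ge x,\ X_k>t).
\end{equation}
The main term $P_1$ is estimated by the classical Chebyshev--Markov method of quadratic
minorants, applied to each summand separately. The first lemma accounts for the remaining
summands. Its use of monotone test functions follows the concentration inequalities of Chen and
Shao~\cite{CS}.

\begin{lemma}\label{LemRest}
Fix $k$, and let $R=S-X_k$, $w=\E R^2$, $\mu=\E R_+=\E R_-$, $\rho^2=\E R_-^2$. Then
$$
7\rho^2+1.51w\le1.95x\mu+9j.
$$
\end{lemma}

\begin{proof}
The left-hand side is at most $8.51$, so we may assume that $\mu\le1/20$. For $i\ne k$ put
$R_i=R-X_i$. By Jensen's inequality $\E(R_i)_\pm\le\mu$, whence
$$
\Prob(|R_i|\le1/2)\ge0.8,\qquad\Prob(|R_i|\le t/2)\ge0.988.
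$$
For a non-decreasing $f$ of at most linear growth,
$$
\E Rf(R)=\sum_{i\ne k}\E X_i\big(f(R_i+X_i)-f(R_i)\big),
$$
and every integrand on the right is non-negative. If $0\le f\le1$, the left-hand side is at most
$\mu$. Let $w_m=\sum_{i\ne k}\E X_i^2\I(X_i\in I_m)$ for $m=0,1$, so that $w\le w_0+w_1+j$.

Take $f(u)=\min\{1,(u+3/2)_+/3\}$ and keep only the events $\{|R_i|\le1/2,\ X_i\in I_0\}$. This
gives $\mu\ge0.8w_0/3$, that is, $w_0\le3.75\mu$.

Take $f(u)=\I(u>t/2)$ and keep only the events $\{|R_i|\le t/2,\ X_i\in I_1\}$. This gives
$\mu\ge0.988w_1/(1.05x)$, so $w_1\le1.063x\mu$.

Take $f(u)=u_+$ and use $(R_i+X_i)_+-(R_i)_+\ge X_i-(R_i)_-$ on $\{X_i\in I_1\}$. This gives
$w-\rho^2\ge(1-\mu/t)w_1\ge0.997w_1$, so $\rho^2\le w_0+0.003w_1+j$.

Altogether,
$$
7\rho^2+1.51w\le8.51w_0+1.531w_1+8.51j\le(32+1.63x)\mu+9j\le1.95x\mu+9j.
$$
\end{proof}

\begin{lemma}\label{LemMain}
$P_1\le M/(\alpha+v/2)$.
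\end{lemma}

\begin{proof}
\emph{Step 1: a quadratic polynomial.} Let $\lambda=(1+\delta)\omega p$ and
$b=(2\lambda-r\omega)/x$. Then $0<\lambda\le p$ and $-2/x\le b\le0$. For $0<\theta\le1$ put
$$
Q_\theta(u)=\theta^{1+\delta}\big(bu+\lambda(u^2-\theta)\big).
$$
Direct substitution gives $Q_1(x)=-\omega$ and
$$
Q_1(-y/x)=\omega x^{-2}\big(ry-(r-1)+(1+\delta)p(y-1)^2\big).
$$
For $y>0$ we have $y^2(y^\delta-1)\ge\delta y^2\ln y\ge\delta y\ln y\ge\delta(y-1)$, that is,
$y^r\ge ry-(r-1)+(y-1)^2$. Hence $Q_1(u)\le x^{-\delta}|u|^r$ for $u\le0$. Since $b\le0$, the same
holds for all $u$. Therefore
$$
Q_\theta(u)\le\theta^{r}Q_1(u/\theta)\le x^{-\delta}|u|^r=c(u),\qquad|u|\le1.
$$
For $|u|>1$ we have $c(u)\ge x^{-\delta}u^2$ and
$Q_\theta(u)\le\omega(3/x+2/x^2)u^2\le x^{-\delta}u^2/2$.

Fix $k$, keep the notation of Lemma~\ref{LemRest}, and put $\theta=\sigma_k^2=1-w$ and
$G=c-Q_\theta$. Then $\E G(X_k)=\E c(X_k)$, and we have shown that
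\begin{equation}\label{G0}
G(u)\ge\frac{u^2}{2x}\,\I(|u|>1),\qquad u\in\R.
\end{equation}
Since $\theta^{1+\delta}\ge1-(1+\delta)w$,
\begin{equation}\label{Gx}
G(x)=x^2+\theta^{1+\delta}(\omega-\lambda w)\ge\alpha-(1+\delta)\omega w-pw\ge\alpha-1.01w.
\end{equation}
Next, $Q_\theta(u)-Q_\theta(x)=\theta^{1+\delta}(u-x)(b+\lambda(u+x))$. For $0\le u\le x$ we also
have $c(u)\ge u^3/x\ge x^2-3x(x-u)$ and $Q_\theta(u)\le\lambda u^2\le1$. Thus
\begin{align}
G(u)&\ge G(x)+(1-p)(u^2-x^2),&&u\ge x,\label{Gright}\\
G(u)&\ge\max\big\{G(x)-3.01x(x-u),\ u^3/x-1\big\},&&0\le u\le x.\label{Gleft}
\end{align}

\emph{Step 2: a pointwise inequality.} Put $h(u)=\Prob(R\ge x-u)$ and $\beta=\alpha+w/2-9j$, so
that $x^2-9\le\beta\le x^2+1.5$. We claim that
\begin{equation}\label{Point}
G(u)\ge\beta h(u)\I(u>t)+\frac{u^2}{2x}\,\I(u\in J),\qquad u\in\R.
\end{equation}
For $u\le t$ this follows from \eqref{G0}. Let $u>t$ and write $\pi=1-h(u)$. By \eqref{Gx} and
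Lemma~\ref{LemRest},
\begin{equation}\label{Gap}
G(x)-\beta\ge9j-1.51w\ge\max\{-1.51,\ 7\rho^2-1.95x\mu\}.
\end{equation}
There are four cases, and $u\in J$ only in the first.

(a) Let $u>1.05x$. By \eqref{Gright} and \eqref{Gap}, $G(u)-\beta\ge0.09u^2-1.51\ge u^2/(2x)$.

(b) Let $u=x+z$ with $0\le z\le0.05x$. Then $\pi=\Prob(R<-z)$, and $\mu\le z+\rho\sqrt\pi$ by the
Cauchy--Schwarz inequality. By \eqref{Gright} and \eqref{Gap},
$$
G(u)-\beta h(u)\ge7\rho^2-1.95x(\mu-z)+\beta\pi\ge7\rho^2-1.95x\rho\sqrt\pi+\beta\pi\ge0,
$$
because $(1.95x)^2\le28\beta$.

(c) Let $u=x-z$ with $z>0$ and $h(u)\ge1/2$. Now $\pi=\Prob(R<z)$, so
$zh(u)\le\mu\le\rho\sqrt\pi$. Hence $z\le2\mu\le1$ and $z=zh(u)+z\pi\le\mu+\pi$. By \eqref{Gleft}
and \eqref{Gap},
$$
G(u)-\beta h(u)\ge7\rho^2-4.96x\rho\sqrt\pi+(\beta-3.01x)\pi\ge0,
$$
because $(4.96x)^2\le25x^2\le28(\beta-3.01x)$.

(d) Let $t<u<x$ and $h(u)<1/2$. We use $G(u)\ge u^3/x-1$ and $h(u)\le(x-u)^{-2}$. If $u\ge0.9x$,
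then $G(u)\ge0.729x^2-1\ge\beta/2$. If $x/2\le u<0.9x$, then $\beta h(u)\le101\le x^2/8-1$. If
$t<u<x/2$, then $\beta h(u)\le5\le x^2/216-1$. This proves \eqref{Point}.

\emph{Step 3: summation.} Substitute $u=X_k$ in \eqref{Point}, take expectations and sum over $k$.
As $1-\sigma_k^2\ge v$ for every $k$,
$$
M\ge(\alpha+v/2-9j)P_1+\frac j{2x}.
$$
Since $M\le1$, this gives $9P_1\le9/(x^2-9)\le1/(2x)$. The terms containing $j$ therefore have a
non-negative sum and can be dropped.
\end{proof}

It remains to show that $P_0$ does not spoil the constant. Put
$$
\psi(u)=u^2\min\{1,|u|\},\qquad\ell_k=\E\psi(X_k)\le\sigma_k^2,\qquad\Lambda=\sum_k\ell_k.
$$
We have $\psi\le xc$. Also $u^2\le\eta^2+\psi(u)/\eta$ for $0<\eta\le1$, and we may take
$\eta=\sigma_k/2$. Consequently
\begin{equation}\label{Lam}
\Lambda\le xM,\qquad\sigma_k^3\le3\ell_k.
\end{equation}
For $a,y>0$, the monotonicity of $(e^u-1-u)/u^2$ gives the Bennett--Hoeffding bound
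\begin{equation}\label{BH}
\E e^{aX_k}\I(X_k\le y)\le\exp\{\sigma_k^2(e^{ay}-1-ay)/y^2\}.
\end{equation}
Take $y=t$ and $e^{at}=1+5t^2/w$, where $w=1-\sigma_k^2$. Markov's inequality then yields the
following bound, which is trivial if $w=0$:
\begin{equation}\label{FN}
\Prob\big(S-X_k\ge5t,\ \max_{i\ne k}X_i\le t\big)\le\Big(\frac{ew}{5t^2}\Big)^5
\le\Big(\frac{20w}{x^2}\Big)^5\le\frac{0.04(1-\sigma_k^2)}{x^6}.
\end{equation}

The next lemma is a variant of \cite[Theorem 1.1]{Pin2011} with a numerical constant. We prove it
by exponential tilting, as in \cite{Nagaev}, and combine it with \eqref{FN} as in
\cite[Proposition 1.2]{Pin2011}.

\begin{lemma}\label{LemTilt}
$|\Prob(S\ge x,\ \max_kX_k\le1)-\Phi(-x)|\le3000\Lambda e^{-x}\le0.01Mx^{-5}$.
\end{lemma}

\begin{proof}
The second inequality follows from \eqref{Lam} and $x\ge100$. By \eqref{BH} with $a=y=1$ and by
$\Phi(-x)\le e^{1/2-x}$, both probabilities are at most $3e^{-x}$. So we may assume that
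$\Lambda<10^{-3}$. Then $\sigma_k<0.15$ and $\sigma_k^4\le0.45\ell_k$.

Let $f(u)=e^u\I(u\le1)$. Considering $u<-1$, $|u|\le1$ and $u>1$ separately, we find
\begin{gather*}
|f(u)-1-u-u^2/2|\le2.5\psi(u),\qquad|uf(u)-u-u^2|\le2\psi(u),\\
|u^2f(u)-u^2|\le2\psi(u),\qquad|u|^3f(u)\le3\psi(u).
\end{gather*}
Hence $a_k:=\E f(X_k)$ satisfies $|a_k-1|\le3\sigma_k^2<0.07$ and
$|\ln a_k-\sigma_k^2/2|\le2.5\ell_k+9\sigma_k^4\le7\ell_k$.

Let $Y_k$ be independent r.v.'s with the laws $f(u)\Prob(X_k\in du)/a_k$. Each of $\E Y_k$ and
$\E Y_k^2$ differs from $\sigma_k^2$ by at most $(2\ell_k+3\sigma_k^4)/0.93\le4\ell_k$. Thus
$(\E Y_k)^2\le25\sigma_k^4\le12\ell_k$ and
$$
|\Var Y_k-\sigma_k^2|\le16\ell_k,\qquad\E|Y_k-\E Y_k|^3\le8\E|Y_k|^3\le26\ell_k.
$$
So $W=\sum_kY_k$ has $|\E W-1|\le4\Lambda$ and $|\Var W-1|\le16\Lambda$. Let $N$ be normal with
mean $1$ and variance $1$. By the Berry--Esseen inequality, the uniform distance between the
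distribution functions of $W$ and $N$ is at most
$$
27\Lambda+0.4|\E W-1|+\tfrac18|\ln\Var W|\le40\Lambda.
$$
With $a=\prod_ka_k$ we have $|ae^{-1/2}-1|\le8\Lambda$ and
$$
\Prob\big(S\ge x,\ \max_kX_k\le1\big)=a\,\E e^{-W}\I(W\ge x),\qquad
\Phi(-x)=e^{1/2}\,\E e^{-N}\I(N\ge x).
$$
The function $e^{-u}\I(u\ge x)$ is bounded by $e^{-x}$ and has total variation $2e^{-x}$. The two
quantities therefore differ by at most $e^{1/2}(8+80)\Lambda e^{-x}$.
\end{proof}

We now prove \eqref{Tail}, which reads $\Delta_n(x)\le UM$ with $U=H(x)/(\alpha+0.4v)$. By
Lemma~\ref{LemTilt},
$$
\Phi(-x)-\Prob(S\ge x)\le0.01Mx^{-5}\le UM.
$$
For the deviation of the other sign, note that
\begin{equation}\label{Room}
\frac1{\alpha+0.4v}-\frac1{\alpha+v/2}\ge\frac{0.09v}{x^4}\ge\frac{9v}{x^5},\qquad
\frac1{\alpha+0.4v}-U\le2\Phi(-x)\le\frac1{x^5}.
\end{equation}

Suppose that $v\ge1/2$. On the event defining $P_0$, either $\max_kX_k\le1$, or for some $k$ we
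have $X_k>1$ together with the event in \eqref{FN}, which is independent of $X_k$. Since
$\sum_k\Prob(X_k>1)\le\Lambda\le xM$, Lemma~\ref{LemTilt} gives $P_0\le\Phi(-x)+0.05Mx^{-5}$. By
\eqref{Split}, Lemma~\ref{LemMain} and \eqref{Room},
$$
\Prob(S\ge x)-\Phi(-x)\le M\Big(\frac1{\alpha+v/2}+\frac{0.05}{x^5}\Big)\le UM.
$$

Suppose that $v<1/2$, and choose $k$ with $\sigma_k^2=1-v$. By \eqref{Lam},
$xM\ge\sigma_k^3/3>0.1$. By \eqref{FN}, $P_0\le0.04vx^{-6}\le0.4vMx^{-5}$. Hence \eqref{Split},
Lemma~\ref{LemMain} and \eqref{Room} give $\Prob(S\ge x)\le M/(\alpha+0.4v)$. Since also
$\Prob(S\ge x)\le p$,
$$
\Prob(S\ge x)-\Phi(-x)\le\Prob(S\ge x)\big(1-\Phi(-x)/p\big)\le UM.
$$

For the law \eqref{TwoPoint} we have $B_1=1$, $v=0$, $M=p\alpha$ and $\Delta_1(x)=pH(x)$, so
equality holds. Theorem~\ref{ThTail} is proved.

The upper bounds in Corollary~\ref{CorTail} follow from \eqref{Tail}, because $x^\delta M\le L$
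and, for $\delta=1$, $xM\le\sum_k\E X_k^2\min\{|X_k|,1+x\}$. Both relations are equalities for
\eqref{TwoPoint}. At the point $-x$, take the reflection of \eqref{TwoPoint} with $y$ in place of
$x$ and let $y\downarrow x$.

\subsection{Proof of Theorem~\ref{ThK} and Corollary~\ref{CorK}}

For $\delta=0$ we have $L=T=1$ and $\varkappa_s(0)=1/(1+s)$, so \eqref{Kexact} follows from
\eqref{Shev} and \eqref{Cant}. Let $\delta>0$. For $x>0$ put
$$
N=N(x)=(1+x^r)H(x),\qquad D=D(x)=x^r+x^{-\delta}.
$$
Then $\varkappa:=\varkappa_s(\delta)$ satisfies $\varkappa\ge1$ and $\varkappa(D+s/p)\ge N$, and
\begin{equation}\label{ND}
N-D\le1-x^{-\delta}\le\min\{x^\delta/4,\ \delta\ln x\}.
\end{equation}

To prove (i), let $x\ge100$. By \eqref{Tail} and \eqref{Cant}, $(1+x^r)\Delta_n(x)\le N\zeta$,
where
$$
\zeta=\min\{p,\ L/(D+0.4vx^\delta)\}.
$$
Since $1\ge T\ge(1-v)^{r/2}\ge1-1.5v$, we obtain from \eqref{ND}
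\begin{align*}
\varkappa(L+sT)/\zeta&\ge\varkappa(D+sT/p)+0.4vx^\delta\ge TN+(1-T)D+0.4vx^\delta\\
&\ge N-\tfrac38vx^\delta+0.4vx^\delta\ge N.
\end{align*}
This proves (i).

In the zone $0\le x\le100$ we replace the small values of the summands by a normal component. We
then apply a form of Cantelli's inequality in which only the non-normal part of the variance is
counted.

\begin{lemma}\label{LemGauss}
Let $0<\sigma\le1$, $\E Y=0$ and $\E Y^2=\tau^2=1-\sigma^2$. Then for all $x\ge0$
$$
(1+x^2)\Big|\E\Phi\Big(\frac{Y-x}\sigma\Big)-\Phi(-x)\Big|
\le\tau^2\Big(1-\frac{\sigma^2}{30(1+x^2)}\Big).
$$
\end{lemma}

\begin{proof}
For $z\ge0$ let $\Psi_z(a)=\Phi(a-z)-\Phi(-z)-a\varphi(z)$. We first show that
\begin{equation}\label{Psi}
-0.31\varphi(z)a^2\le\Psi_z(a)\le\frac{a^2}{z^2+3},\qquad a\in\R.
\end{equation}
We have $\Psi_z(a)=\varphi(z)\int_0^a(e^{zu-u^2/2}-1)\,du$. This is non-negative for $a\le0$. For
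$u\ge0$ the integrand is at least $e^{-u^2/2}-1\ge-0.61u$. This gives the lower bound.

If $z^2\le5$, the upper bound follows from $|\varphi'|<1/4$. Let $z^2>5$. The ratio
$\Psi_z(a)/a^2=\int_0^1(1-u)\varphi'(ua-z)\,du$ is non-decreasing for $a\le z-1$, because
$\varphi'$ increases on $(-\infty,-1]$. So it suffices to check that
$(z^2+3)\Phi(y)\le(z+y)^2$ for $y=a-z\ge-1$. For $-1\le y\le0$,
$$
(z^2+3)\Phi(y)\le1.6z^2(0.5+0.34y)\le z^2(1+y/\sqrt5)^2\le(z+y)^2.
$$
For $y\ge0$,
$$
(z^2+3)\Phi(y)\le z^2+3-8\Phi(-y)\le z^2-1+3.2y\le(z+y)^2.
$$
This proves \eqref{Psi}.

We may assume that $\tau>0$. Put $F(y)=\Phi((y-x)/\sigma)$ and $d=\E F(Y)-\Phi(-x)$. Note that
$\E F(Y)=\Prob(Y+\sigma Z\ge x)$ for a standard normal $Z$ independent of $Y$.

\emph{Upper bound for $d$.} If $\tau^2>0.6(1+x^2)$, then $(1+x^2)d\le\frac{29}{30}\tau^2$ by
\eqref{Cant}. Otherwise $\xi:=\tau^2/(x^2+\sigma^2)\le3/2$. Put $m=\xi x$ and
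$V=(x+m)^2+3\sigma^2\le6.25x^2+3$. Apply \eqref{Psi} with $z=(x+m)/\sigma$ and $a=(Y+m)/\sigma$.
As $F$ is convex on $(-\infty,x]$,
$$
\E F(Y)\le F(-m)+mF'(-m)+\frac{\tau^2+m^2}V\le F(0)+\frac{\tau^2+m^2}V.
$$
Here $F(0)\le\Phi(-x)$, and
$$
V-(1+x^2)(1+m^2/\tau^2)=xm+3\sigma^2-1=\sigma^2(2-\xi)\ge\sigma^2/2.
$$
Thus $(1+x^2)d\le\tau^2(1-\sigma^2/(2V))$, which is enough.

\emph{Lower bound for $d$.} If $\tau^2\ge0.55$, then $-(1+x^2)d\le1/2\le0.91\tau^2$ by
\eqref{Norm}. Otherwise $\sigma^2>0.45$. By \eqref{Psi} with $z=x/\sigma$ and $a=Y/\sigma$,
$$
-d\le\Phi(-x)-\Phi(-x/\sigma)+0.31\varphi(x)\frac{\tau^2}{\sigma^2}
\le\tau^2\Big(\frac{x\varphi(x)}{\sigma(1+\sigma)}+\frac{0.31\varphi(x)}{\sigma^2}\Big).
$$
By \eqref{Norm}, $-(1+x^2)d\le(0.58+0.34)\tau^2<\frac{29}{30}\tau^2$.
\end{proof}

\begin{lemma}\label{LemCond}
For each $\eta\in(0,1/2]$ there is a r.v. $Y$ with $\E Y=0$ and
$\tau^2:=\E Y^2\le\min\{1,\eta^{-2\delta}L/(1-\eta^2)\}$ such that, if $\sigma^2:=1-\tau^2>0$,
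$$
\sup_x\Big|\Prob(S\ge x)-\E\Phi\Big(\frac{Y-x}\sigma\Big)\Big|
\le\frac{25\eta^{1-\delta}L}{\sigma^3}.
$$
\end{lemma}

\begin{proof}
Call $k$ small if $\sigma_k\le\eta^2$. For small $k$ let $A_k=\{|X_k|>\eta\}$ and
$\pi_k=\Prob(A_k)\le\eta^2$. For the other $k$ let $A_k$ be the certain event. In both cases
$$
w_k:=\E X_k^2\I(A_k)\le\eta^{-2\delta}\E|X_k|^r.
$$
Let $\F$ be generated by all the r.v.'s $\I(A_k)$ and $X_k\I(A_k)$, and let $Y=\E(S\,|\,\F)$.
Given $\F$, the summands are independent. The value of $X_k$ is known on $A_k$, and on $A_k^c$ its
conditional law is the law of $X_k$ given $A_k^c$.

The r.v.'s $\E(X_k\,|\,\F)$ are independent and centered. The variance of the $k$th one equals
$w_k$ if $k$ is not small. If $k$ is small, it equals
$$
w_k+\frac{(\E X_k\I(A_k))^2}{1-\pi_k}\le\frac{w_k}{1-\pi_k}.
$$
Together with $\E Y^2\le\E S^2=1$, this proves the bound for $\tau^2$.

Let $\sum'$ denote summation over small $k$. The conditional variance of $S$ is
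$$
V=\sum\nolimits'\I(A_k^c)\Var(X_k\,|\,A_k^c),\qquad\E V=\sigma^2.
$$
Since $(1-\pi_k)\Var(X_k\,|\,A_k^c)\le\sigma_k^2\le\eta^4$ and $\sum'\pi_k\le\eta^{-r}L$,
$$
\E|V-\sigma^2|\le2\eta^4\sum\nolimits'\pi_k\le2\eta^{2-\delta}L\le\eta^{1-\delta}L.
$$
The sum $\Gamma$ of the conditional third absolute central moments satisfies
$$
\E\Gamma\le8\sum\nolimits'\E|X_k|^3\I(A_k^c)\le8\eta^{1-\delta}L.
$$
On the event $\{V\ge\sigma^2/2\}$, apply the Berry--Esseen inequality conditionally and use
$\sup_u|\Phi(u/\sqrt V)-\Phi(u/\sigma)|\le\frac18|\ln(V/\sigma^2)|$. This gives
$$
\Big|\Prob(S\ge x\,|\,\F)-\Phi\Big(\frac{Y-x}\sigma\Big)\Big|
\le\frac{2^{3/2}\Gamma}{\sigma^3}+\frac{2|V-\sigma^2|}{\sigma^2}.
$$
Off this event the right-hand side exceeds $1$, so the inequality holds there too. Take
expectations and note that $8\cdot2^{3/2}+2<25$.
\end{proof}

Now let $0<\delta\le0.01$ and $0\le x\le100$. Put $\gamma_0=\Phi(-100)$ and
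$\gamma=10^{-6}\gamma_0$, so that $H(x)\le1-\gamma_0$. Take $Y,\tau,\sigma$ from
Lemma~\ref{LemCond} with $\eta=10^{-6}\delta^3$. If $\sigma>0$, then
\begin{equation}\label{Margin}
(1+x^2)\Big|\E\Phi\Big(\frac{Y-x}\sigma\Big)-\Phi(-x)\Big|\le(1-\gamma)\tau^2.
\end{equation}
For $\sigma^2\ge\gamma_0/2$ this follows from Lemma~\ref{LemGauss}. For $\sigma^2<\gamma_0/2$ it
follows from \eqref{Cant}, as $1-\gamma_0\le(1-\gamma_0/2)^2\le(1-\gamma)\tau^2$.

We claim that
$$
(1+x^2)\Delta_n(x)\le\frac{(1-\gamma)\tau^2}{1-\delta}+0.04\,\delta L.
$$
If $\sigma^2\le\delta$, this again follows from \eqref{Cant}. If $\sigma^2>\delta$, it follows
from \eqref{Margin} and Lemma~\ref{LemCond}, because $\eta^{-\delta}\le10^{0.12}<1.32$ and so
$$
25\cdot10001\,\eta^{1-\delta}\delta^{-3/2}\le0.34\,\delta^{3/2}\le0.04\,\delta.
$$
Inserting the bound for $\tau^2$, we get
$(1+x^2)\Delta_n(x)\le(1-\gamma)(1+2\delta)\eta^{-2\delta}L$. Since $1+2\delta\le10^\delta$ and
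$1+x^r\le100^\delta(1+x^2)$, we conclude that
$$
(1+|x|^r)\Delta_n(x)\le(1-\gamma)(10^{15}\delta^{-6})^\delta L,\qquad|x|<100.
$$
Together with (i) and \eqref{Shev}, this gives
\begin{equation}\label{Final}
\varkappa_s(\delta)\le K_s(\delta)\le
\max\big\{\varkappa_s(\delta),\ (1-\gamma)(10^{15}\delta^{-6})^\delta\big\},
\qquad0<\delta\le0.01,\ s\ge0.
\end{equation}

By \eqref{ND}, $\varkappa_s(\delta)\le1+\delta\sup_{x>1}x^{-2}\ln x\le1+\delta/5$, and (ii)
follows. The function $(10^{15}\delta^{-6})^\delta$ increases on $(0,0.01]$ and tends to $1$ as
$\delta\to0$. Let $\delta_0$ be the point where it equals $1/(1-\gamma)$. Since
$\varkappa_s(\delta)\ge1$, \eqref{Final} yields \eqref{Kexact}. The lower bound \eqref{Shev} comes
from $n=1$ and the laws \eqref{TwoPoint} with $x>0$, so the equality holds in the i.i.d. case as
well. Theorem~\ref{ThK} is proved.

To prove Corollary~\ref{CorK}, note that $\varkappa_s(\delta)=1$ if and only if
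$$
s\ge s_*(\delta):=\sup_{x>0}\frac{N(x)-D(x)}{1+x^2}.
$$
This number is positive because $N-D\to1$ as $x\to\infty$. It is at most $\delta/5$ by \eqref{ND}.

Finally, write $N/D=H(x)(1+u(x))$ with $u(x)=(1-x^{-\delta})/D$, and let $l=\ln(1/\delta)$. If
$N/D>1$, then $x>1$ and
$$
\Phi(-x)\le1-H(x)<u(x)\le\delta x^{-2}\ln x\le\delta.
$$
Hence $x^2\ge(2+o(1))l$ as $\delta\to0$, and so
$\varkappa_0(\delta)-1\le(1+o(1))\,\delta\ln l/(4l)$. Conversely, fix $\varepsilon>0$ and take
$x^2=(2+\varepsilon)l$. Then $1-H(x)=o(\delta/l)$ and
$u(x)\sim\delta\ln l/((4+2\varepsilon)l)$. Letting $\varepsilon\to0$ completes the proof.

\begin{thebibliography}{99}

\bibitem{Bikelis} A.~Bikelis, ``Estimates of the remainder term in the central limit theorem'',
\emph{Litovsk. Mat. Sb.}, \textbf{6}, No.~3, 323--346 (1966).

\bibitem{CS} L.\,H.\,Y.~Chen and Q.\,M.~Shao, ``A non-uniform Berry--Esseen bound via Stein's
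method'', \emph{Probab. Theory Relat. Fields}, \textbf{120}, 236--254 (2001).

\bibitem{Chist} G.\,P.~Chistyakov, ``On a problem of A.\,N.~Kolmogorov'', \emph{J. Math. Sci.},
\textbf{68}, No.~4, 604--625 (1994).

\bibitem{KP} V.\,Yu.~Korolev and S.\,V.~Popov, ``Improvement of convergence rate estimates in the
central limit theorem under weakened moment conditions'', \emph{Dokl. Math.}, \textbf{86}, No.~1,
506--511 (2012).

\bibitem{Nagaev} S.\,V.~Nagaev, ``Some limit theorems for large deviations'', \emph{Theory Probab.
Appl.}, \textbf{10}, No.~2, 214--235 (1965).

\bibitem{Petrov} V.\,V.~Petrov, ``A limit theorem for sums of independent, nonidentically
distributed random variables'', \emph{J. Soviet Math.}, \textbf{20}, No.~3, 2232--2235 (1982).

\bibitem{Pin2011} I.~Pinelis, ``Improved nonuniform Berry--Esseen-type bounds'', arXiv:1109.0741
(2011).

\bibitem{Pin2013} I.~Pinelis, ``On the nonuniform Berry--Esseen bound'', arXiv:1301.2828 (2013).

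\bibitem{Sh2010} I.\,G.~Shevtsova, ``An improvement of convergence rate estimates in the Lyapunov
theorem'', \emph{Dokl. Math.}, \textbf{82}, No.~3, 862--864 (2010).

\bibitem{Sh2017} I.\,G.~Shevtsova, ``On the absolute constants in Nagaev--Bikelis-type
inequalities'', in: \emph{Inequalities and Extremal Problems in Probability and Statistics},
I.~Pinelis (ed.), Elsevier, London (2017), pp.~47--102.

\bibitem{Sh2020} I.\,G.~Shevtsova, ``Lower bounds for the constants in non-uniform estimates of the
rate of convergence in the CLT'', arXiv:2001.01123 (2020).

\end{thebibliography}
\end{document}
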